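# Cycles and Convergence Exponents of CFR⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

CFR⁺ solves zero-sum games by running regret matching⁺ with alternating updates. Its average strategy usually converges much faster than its guarantee, and its current strategy often converges as well. We prove that the current strategy need not converge. On an open set of $4\times4$ games with a unique equilibrium, standard CFR⁺ is attracted to a cycle, and the exploitability of its iterates stays bounded away from zero. The cause is a discretization effect that feeds energy into the game when two singular values of the centered payoff matrix are close to the ratio $2:1$. The same effect gives an explicit local convergence exponent for fully mixed games of any size in which one mode dominates. As a consequence, every number in $[1/2,1)$ is the exact convergence exponent of CFR⁺ in some fixed game.

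## 1 Introduction

Regret matching (Hart and Mas-Colell, 2000) underlies the main solvers for large zero-sum games. Its variant CFR⁺ (Tammelin, 2014) truncates regrets at zero and updates the players in turn. The average strategy of CFR⁺ has exploitability $O(T^{-1/2})$ (Burch et al., 2019), but this bound says little about its observed behavior. Bowling et al. (2015) solved heads-up limit hold'em with the *current* strategy, for which there is no guarantee. Farina et al. (2019) measured the unusual rate $T^{-0.74}$ for the average in a small game.

Two questions follow. Does the current strategy always converge? And what determines the rate in a given game? Lee et al. (2021) proved that regret matching⁺ can fail to converge with simultaneous updates. With alternating updates, Cai et al. (2025) reported numerical evidence of failure in one $3\times3$ game. A finite experiment cannot separate cycling from slow convergence, and we will see that arbitrarily small polynomial rates do occur.

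**Contributions:** We settle the first question and answer the second near fully mixed equilibria with a dominant mode. Specifically, we:

- Prove that neither the last nor the best iterate of CFR⁺ converges on an open set of games (Theorem 4.1).
- Derive exact local exponents for the current and average strategies, for any number of actions (Theorem 4.2).
- Show that all exponents in $[1/2,1)$ occur from the standard start (Corollary 4.3).
- Observe that the numerical counterexample of Cai et al. lies within $0.3\%$ of the resonance behind our construction (Section 5).

## 2 Background

**Regret matching⁺:** The row player maximizes $x^\top Ay$ and the column player minimizes it. On a matrix game, CFR⁺ plays $x_t=R_t/\|R_t\|_1$ and $y_t=Q_t/\|Q_t\|_1$, where
$$
\begin{aligned}
R_{t+1}&=[R_t+Ay_t-(x_t^\top Ay_t)\mathbf 1]_+,\\
Q_{t+1}&=[Q_t-A^\top x_{t+1}+(x_{t+1}^\top Ay_t)\mathbf 1]_+ .
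\end{aligned}\tag{1}
$$
The *standard start* is $R_0=Q_0=0$ with uniform $x_0,y_0$. Exploitability is measured by
$$\operatorname{Gap}(x,y)=\max_i(Ay)_i-\min_j(A^\top x)_j .$$
We write $(\bar x_T,\bar y_T)$ for the average of $(x_{t+1},y_t)$ over $1\le t\le T$, with weights $\pi_t=1$ or $\pi_t=t$. Our results hold for both choices.

**Backward error analysis:** A map close to the identity can be matched, to any finite order, by the flow of a modified vector field (Hairer et al., 2006). When the leading field is conservative, its small corrections decide the long-term behavior. Regret matching has no explicit step size, but the inverse norm of the regret vector plays that role (Zhang et al., 2025).

## 3 The drift of regret matching

### 3.1 Exact coordinates

Let $E$ be an $N\times n$ matrix with orthonormal columns orthogonal to $\mathbf 1$. We call a game *regular* if
$$
A=v\mathbf 1\mathbf 1^\top+\sqrt N\Big(E-\frac{\mathbf 1p_*^\top}{\sqrt N}\Big)B\Big(E-\frac{\mathbf 1q_*^\top}{\sqrt N}\Big)^{\!\top},\tag{2}
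$$
where $B$ is invertible and both $x_*=\mathbf 1/N+Ep_*/\sqrt N$ and $y_*=\mathbf 1/N+Eq_*/\sqrt N$ are positive. Then $(x_*,y_*)$ is an equilibrium with value $v$. Every square game whose equilibrium is unique and fully mixed is regular with $n=N-1$, since the left and right kernels of $A-v\mathbf 1\mathbf 1^\top$ are spanned by $x_*$ and $y_*$.

Take positive regrets in the span of $\mathbf 1$ and $E$. With $|\cdot|$ the Euclidean norm, put
$$
a=|R|,\quad b=|Q|,\quad U=E^\top R=au,\quad W=E^\top Q=bw,\quad \gamma(u)=(1-|u|^2)^{-1/2}.
$$
The strategies have coordinates $p=\sqrt NE^\top x=\gamma(u)u$ and $q=\sqrt NE^\top y=\gamma(w)w$. Let $u_*,w_*$ correspond to $p_*,q_*$, and let $\gamma_1=\gamma(u_*)$ and $\gamma_2=\gamma(w_*)$. The functions
$$
\phi(u)=\gamma_1-\gamma(u)^{-1}-p_*\cdot u,\qquad \psi(w)=\gamma_2-\gamma(w)^{-1}-q_*\cdot w
$$
vanish at equilibrium and satisfy $\nabla\phi=p-p_*$ and $\nabla\psi=q-q_*$. Define
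$$
f(w)=B\nabla\psi,\quad g(u)=-B^\top\nabla\phi,\quad \kappa_1=\tfrac12\big(|f|^2+(p\cdot f)^2\big),\quad \kappa_2=\tfrac12\big(|g|^2+(q\cdot g)^2\big).
$$
The increment of $R$ has $E$-component $f$. It is orthogonal to $R$, so its component along $\mathbf 1/\sqrt N$ is $-p\cdot f$. The same reasoning applies to $Q$. While the regrets stay positive, (1) is therefore exactly
$$
\begin{aligned}
U'&=U+f(w), & a'^2&=a^2+2\kappa_1(u,w),\\
W'&=W+g(u'), & b'^2&=b^2+2\kappa_2(u',w).
\end{aligned}\tag{3}
$$
The trajectories of (3) that we construct have large $a,b$ and strategies bounded away from the boundary, so they are also trajectories of (1).

The vector $Ay-v\mathbf 1$ is orthogonal to the positive vector $x_*$, so its largest entry is comparable to its norm. It follows that $\operatorname{Gap}\asymp|p-p_*|+|q-q_*|$, and by linearity
$$
\operatorname{Gap}(\bar x_T,\bar y_T)\asymp\frac{\big|\sum_t\pi_t(U_{t+1}-U_t)\big|+\big|\sum_t\pi_t(W_{t+1}-W_t)\big|}{\sum_t\pi_t}.\tag{4}
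$$

### 3.2 The modified equation

Let $\eta=1/a$, $\rho=a/b$ and $Z=(u,w,\rho)$.

**Proposition 3.1.** *There is a smooth vector field $\mathcal X$,*
$$\dot Z=F_0+\eta F_1+O(\eta^2),\qquad \dot\eta=-\eta^2\kappa_1+O(\eta^3),$$
*such that one iteration of (3) agrees with the time-one flow of $\eta\mathcal X$ up to $O(\eta^4)$ in the variables $(Z,\log\eta)$, locally uniformly in $Z$. Here $F_0=(f,\rho g,0)$ and*
$$
F_1=\tfrac\rho2\big(-Df\,g,\ Dg\,f,\ 0\big)+\big(-\kappa_1u,\ -\rho^2\kappa_2w,\ \rho(\kappa_1-\rho^2\kappa_2)\big).\tag{5}
$$

The first part of (5) consists of the interaction terms of alternating Euler updates (Rosca et al., 2021, Theorem 3.2). The second comes from the growth of the regret norms. It pulls each player toward the uniform strategy, wherever the equilibrium lies.

For fixed $\rho$, the field $F_0$ is Hamiltonian and conserves $H=\phi+\psi/\rho$. Using $u\cdot\nabla\phi-\phi=\gamma(u)-\gamma_1$ and its analogue for $\psi$, we get
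$$
F_1\cdot\nabla H=-\kappa_1\big(H+\gamma(u)-\gamma_1\big)-\rho\kappa_2\big(\gamma(w)-\gamma_2\big)-\tfrac12F_0\cdot\nabla(\nabla\phi\cdot f).\tag{6}
$$
The last term integrates to zero on any closed orbit of $F_0$. The first can add energy if the row player moves fastest at times when its strategy is closer to uniform than $x_*$ is.

## 4 The stability of mixed equilibria

### 4.1 Attracting cycles

**Theorem 4.1.** *There is a nonempty open set of $4\times4$ games, each with a unique equilibrium, on which CFR⁺ from the standard start approaches a closed curve and satisfies*
$$
\inf_{t\ge0}\operatorname{Gap}(x_t,y_t)>0,\qquad \operatorname{Gap}(\bar x_T,\bar y_T)=\Theta(T^{-1/2}).
$$

*Remark:* Each game is fixed independently of $T$. The fourth actions only set the regrets after the first iteration. The cycle itself lies in a fully mixed $3\times3$ game.

### 4.2 Convergence exponents

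For a regular game, take a singular value decomposition $A-v\mathbf 1\mathbf 1^\top=\sum_{j=1}^n\omega_j\xi_j\upsilon_j^\top$ and define
$$
\beta_j=|x_*|^2(\mathbf 1\cdot\xi_j)^2+|y_*|^2(\mathbf 1\cdot\upsilon_j)^2,\qquad
\mu_{jk}=\frac{\beta_j\,\omega_k^2}{4\omega_k^2-\omega_j^2},\qquad
\Lambda_k=\frac12-\beta_k+\sum_{j\ne k}\mu_{jk}.
$$

**Theorem 4.2.** *Let $A$ be regular, with $x_*,y_*$ not both uniform and with rationally independent $\omega_1,\dots,\omega_n$. Suppose that some $k$ satisfies $\Lambda_k<2$, and $\Lambda_k>-2\mu_{jk}$ for all $j\ne k$. Put*
$$\alpha=\frac{3-\Lambda_k}{4-\Lambda_k}.$$
*Then, for a nonempty open set of initial regrets in the span of $\mathbf 1$ and $E$,*
$$
\operatorname{Gap}(x_t,y_t)=t^{-(\alpha-1/2)+o(1)},\qquad \operatorname{Gap}(\bar x_T,\bar y_T)=T^{-\alpha+o(1)}.
$$

**Corollary 4.3.** *For every $\alpha\in[1/2,1)$ there is a game on which CFR⁺ from the standard start has these two rates. For $\alpha\le5/7$ the game can be $4\times4$.*

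*Remark:* In our constructions, truncation acts only on actions that are never played after the first iteration. All three results therefore hold for alternating regret matching without truncation too.

### 4.3 Sketch of the proofs

**Step 1:** Near equilibrium, (3) is a symplectic map with $n$ oscillating modes, perturbed by the growth of $a$ and $b$. Averaging the perturbation gives a Lotka–Volterra system for the mode energies. When mode $k$ dominates, its energy scales as $a^{\Lambda_k-2}$, which yields Theorem 4.2.

**Step 2:** If $\omega_2$ is slightly below $2\omega_1$, then $\Lambda_1$ can exceed $2$ and small oscillations grow. We compute the amplitude at which the growth stops.

**Step 3:** This periodic orbit is only neutrally stable for $F_0$, and the drift vanishes as $t\to\infty$. We use Liouville's formula to show that transverse oscillations nevertheless decay faster than the step size. This traps the iterates and yields Theorem 4.1.

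Complete proofs are in the Supplementary Material.

## 5 The $3\times3$ benchmark: an illustrative example

Farina et al. (2023) and Cai et al. (2025) use the matrix
$$
A=\begin{pmatrix}3&0&-3\\0&3&-4\\0&0&1\end{pmatrix},\qquad x_*=\tfrac1{12}(1,1,10),\quad y_*=\tfrac1{12}(4,5,3),\quad v=\tfrac14 .
$$
Their row player minimizes, which does not affect the quantities below. The numbers $16\omega_j^2$ are the roots of $z^2-713z+81600$, so
$$\omega_2/\omega_1\approx1.9947 .$$
We find $\beta_1\approx0.03$, $\beta_2\approx1.14$ and $\Lambda_1\approx54$, far above the threshold $2$. The benchmark thus lies just on the unstable side of the resonance. This suggests an explanation of the experiments, although we do not prove nonconvergence for this particular matrix.

## 6 Related work

**Regret matching:** The closest results are the counterexample for simultaneous updates of Lee et al. (2021) and the experiments of Farina et al. (2019, 2023) and Cai et al. (2025). Farina et al. (2021) relate regret matching to regularized learning. Zhang et al. (2025) observe that infinitesimal updates preserve the regret norm, and use this to design a faster variant. Alternation is also studied in recent work of Li and Huang (2026) and Nguyen et al. (2026). We are not aware of an earlier proof of an attracting cycle for (1), or of an exponent formula for games of arbitrary size.

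**Backward error analysis in games:** Rosca et al. (2021) derive first-order modified equations for simultaneous and alternating gradient updates. The conservative structure of alternating updates was developed by Bailey et al. (2020) and Wibisono et al. (2022). Katona et al. (2024) and Nan and Kroer (2026) use modified Hamiltonians to bound the regret of alternating mirror descent. These works prescribe the step size. In (3) it depends on the trajectory, and this dependence produces both damping and growth. The normal form and averaging methods that we use are classical (Arnold et al., 2006).

## 7 Discussion

The current strategy of CFR⁺ cannot replace the average in general, even if the best iterate is kept and the payoffs are slightly perturbed. The exponent of the average is a property of the game, and it can be very sensitive to the payoffs near a resonance.

Theorem 4.2 is local and assumes a dominant mode. Lemma C.1 also applies when several modes coexist, but we have not classified that case. The open set in Theorem 4.1 is built by perturbation, and we do not estimate its size.

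# Supplementary Material

## A The modified equation and the standard start

**Proof of Proposition 3.1.** Expanding (3) gives, up to $O(\eta^3)$,
$$
\begin{aligned}
u'&=u+\eta f-\eta^2\kappa_1u, & w'&=w+\eta\rho g+\eta^2(\rho\,Dg\,f-\rho^2\kappa_2w),\\
\rho'&=\rho+\eta^2\rho(\kappa_1-\rho^2\kappa_2), & \log\eta'&=\log\eta-\eta^2\kappa_1 .
\end{aligned}
$$
The time-one flow of $\eta\mathcal X$ sends $Z$ to $Z+\eta F_0+\eta^2(F_1+\frac12DF_0\,F_0)+O(\eta^3)$. Matching terms gives (5).

The remaining discrepancy is $\eta^3$ times a smooth function of $(Z,\eta)$. In the variables $(Z,\log\eta)$, the field $\eta\mathcal X$ and its derivatives are $O(\eta)$. Adding the discrepancy to this field therefore changes its time-one flow by that discrepancy plus $O(\eta^4)$. ∎

**Lemma A.1.** *Let $A$ be $N\times N$ with entries bounded by $A_{\max}$ in absolute value. Let $R^\circ$ and $c\in\mathbb R$ satisfy $\min_iR_i^\circ>|c|+2A_{\max}$, and put $x^\circ=R^\circ/\|R^\circ\|_1$. One can add a row and a column to $A$, without changing its equilibria, so that the standard start gives*
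$$
R_1=(R^\circ,0),\qquad Q_1=\big((c+x^\circ\!\cdot R^\circ)\mathbf 1-A^\top x^\circ,\ 0\big).
$$
*The added actions are never played again and do not affect later gaps. This remains true for nearby enlarged matrices, on which $R_1,Q_1$ depend continuously.*

*Proof.* Add the column $(N+1)(R^\circ+c\mathbf 1)-A\mathbf 1$, whose entries exceed $A_{\max}$. Then add a row with all entries equal to $c-\|R^\circ\|_1<-A_{\max}$.

Against uniform $y_0$, the row payoffs are $(R^\circ+c\mathbf 1,\ c-\|R^\circ\|_1)$. Their mean is $c$, which gives $R_1$. The payoff of $(x_1,y_0)$ is $c+x^\circ\cdot R^\circ>A_{\max}$, which gives the first $N$ entries of $Q_1$. These entries are positive and the untruncated entries sum to zero, so the last is truncated.

Against strategies on the original actions, each added action is strictly worse than every original one. Its regret therefore stays zero, and it is never a best response. Iterated strict dominance removes the added row and then the added column. All inequalities used are strict. ∎

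## B Attracting cycles (Theorem 4.1)

Take the regular game with $N=3$, $n=2$, $v=0$ and
$$
u_*=\varepsilon\mathbf e,\quad \mathbf e=(0,1),\qquad w_*=0,\qquad B=\operatorname{diag}\big(1,\ 2(1+d\varepsilon^2)\big),\quad d=-\tfrac{67}{128}.
$$
We first fix a small $\varepsilon>0$, and only afterwards choose the initial $\eta$. Set $X=(u-u_*)/\varepsilon$, $Y=w/\varepsilon$, $\hat H=H/\varepsilon^2$ and $S=(\hat H,\rho)$.

**Step 1: Find a family of periodic orbits of $F_0$.**

In these variables $F_0$ is smooth in $\varepsilon^2$. Up to $O(\varepsilon^4)$ it reads
$$
\dot X=B\big(1+\tfrac12\varepsilon^2|Y|^2\big)Y,\qquad
\dot Y=-\rho B\Big(X+\tfrac12\varepsilon^2\big[X+(2X_2+|X|^2)(\mathbf e+X)\big]\Big).
$$
Use the section $\{Y_1=0,\ X_1>0\}$, with coordinates $S$ and $z=X_2+iY_2$. The return map preserves $S$. At $\varepsilon=0$ it is the identity for every $\rho$, so its displacement divided by $\varepsilon^2$ is smooth.

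At $\rho=1$, write $X_j+iY_j=z_je^{-ij\tau}$, where $\tau$ is time. Averaging over one period gives
$$
\begin{aligned}
i\dot z_1&=\varepsilon^2\big[(\tfrac14+\tfrac38|z_1|^2+\tfrac14|z_2|^2)z_1+\tfrac14\bar z_1z_2\big],\\
i\dot z_2&=2\varepsilon^2\big[(\tfrac34+d+\tfrac14|z_1|^2+\tfrac38|z_2|^2)z_2+\tfrac18z_1^2\big].
\end{aligned}
$$
Put $m=2\hat H-|z|^2$, the leading value of $|z_1|^2$. By the first equation, the return time is $2\pi(1-\varepsilon^2\vartheta)+O(\varepsilon^4)$, where $\vartheta=\frac14+\frac38m+\frac14|z|^2+\frac14\operatorname{Re}z$. The return map is therefore
$$
z\mapsto z-\tfrac{i\pi}2\varepsilon^2\Psi+O(\varepsilon^4),\qquad \Psi=m-z\big(\tfrac3{16}+m-|z|^2+2\operatorname{Re}z\big).
$$
The function $\Psi$ vanishes at
$$
z=C=\tfrac1{20},\qquad m=\tfrac3{200},\qquad \hat H=\tfrac7{800}.\tag{7}
$$
At this point, with $\hat H$ fixed, the real Jacobian of $-i\Psi$ is
$$\begin{pmatrix}0&-3/10\\49/100&0\end{pmatrix}.$$
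The implicit function theorem gives a smooth family of periodic orbits $\mathcal O_S$, for small $\varepsilon$ and $S$ near $(7/800,1)$.

For small $\varepsilon>0$, their multipliers $\lambda(S),\bar\lambda(S)$ are nonreal and close to $1$. A Hamiltonian return map preserves an area form, so
$$|\lambda|=1,\qquad \lambda,\lambda^2,\lambda^3\ne1.\tag{8}$$
The symmetry $(Y,\tau)\mapsto(-Y,-\tau)$ and local uniqueness show that the fixed point $z$ is real. Thus $\mathcal O_S$ contains a point with $w=0$.

Finally, $\partial_{\hat H}\Psi=19/10$ at (7). Along the family with $\varepsilon=0$ and $\rho=1$, we obtain at (7)
$$
\frac{dC}{d\hat H}=\frac{190}{49},\qquad \frac{dm}{d\hat H}=\frac{79}{49}.\tag{9}
$$

**Step 2: Average the drift along the family.**

Define
$$
\mathcal D(S)=\oint_{\mathcal O_S}F_1\cdot\nabla S\,d\tau,\qquad \bar\kappa(S)=\oint_{\mathcal O_S}\kappa_1\,d\tau .
$$
By (5) and (6), both are $\varepsilon^2$ times smooth functions. We compute their leading terms.

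At $\rho=1$, the limiting orbit is $X=(\sqrt m\cos\tau,\ C\cos2\tau)$ and $Y=-(\sqrt m\sin\tau,\ C\sin2\tau)$. After division by $\varepsilon^2$, the four quantities $\kappa_1$, $\kappa_2$, $\gamma(u)-\gamma_1$ and $\gamma(w)-\gamma_2$ tend respectively to
$$
\hat\kappa_1=\tfrac12(Y_1^2+4Y_2^2),\qquad \hat\kappa_2=\tfrac12(X_1^2+4X_2^2),\qquad X_2+\tfrac12|X|^2,\qquad \tfrac12|Y|^2 .
$$
The required means over a period are
$$
\langle\hat\kappa_1\rangle=\frac{m+4C^2}4,\qquad \langle\hat\kappa_1X_2\rangle=-\frac{mC}8,\qquad
\langle\hat\kappa_1|X|^2\rangle=\langle\hat\kappa_2|Y|^2\rangle=\frac{m^2+10mC^2+4C^4}{16}.
$$
Substituting in (6) gives
$$
\mathcal D_1=\frac{2\pi\varepsilon^2}{16}\,\Theta+O(\varepsilon^4),\qquad \Theta=2mC-3m^2-20mC^2-12C^4 .
$$
At (7) we have $\Theta=0$, $\partial_m\Theta=-1/25$, $\partial_C\Theta=-3/500$ and $\langle\hat\kappa_1\rangle=1/160$. By (9), $\partial_{\hat H}\mathcal D_1/\bar\kappa\to-43/49$.

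For general $\rho$, the limiting linear flow satisfies $\langle\hat\kappa_1\rangle=\rho\langle\hat\kappa_2\rangle$. Hence $\mathcal D_2/\bar\kappa\to\rho(1-\rho)$.

The limit of $\mathcal D/\bar\kappa$ therefore vanishes at $(7/800,1)$ and has a triangular, invertible Jacobian there. For small $\varepsilon$, it follows that $\mathcal D$ has a zero $S_0=(7/800,1)+O(\varepsilon^2)$, at which its Jacobian $\mathcal D'$ has eigenvalues
$$
\big(-\tfrac{43}{49}+o(1)\big)\bar\kappa,\qquad \big(-1+o(1)\big)\bar\kappa.\tag{10}
$$

**Step 3: Compute the transverse damping.**

Let $\mathcal P$ be the return map of $\mathcal X$ to the same section. It is smooth up to $\eta=0$. Choose a complex coordinate $\zeta$ centered on $\mathcal O_S$ in which the linear part at $\eta=0$ is multiplication by $\lambda(S)$.

Expand $\zeta'$ in monomials $\zeta^j\bar\zeta^k\eta^l$ with coefficients depending on $S$. We remove the degree-one term $\eta$ first, and then treat degree two. Adding $c(S)\zeta^j\bar\zeta^k\eta^l$ to the coordinate changes the coefficient of that monomial by $c(S)(\lambda^{j-k}-\lambda)$. All other changes have higher degree, because $S'-S=O(\eta)$ and $\eta'-\eta=O(\eta^2)$. By (8), we can remove every monomial of degree at most two except $\zeta$ and $\eta\zeta$. In the resulting coordinates, $\mathcal P$ is
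$$
\begin{aligned}
S'&=S+\eta\mathcal D(S)+O\big(\eta(|\zeta|+\eta)\big),\\
\zeta'&=\lambda(S)\big(1+\eta\nu(S)\big)\zeta+O\big((|\zeta|+\eta)^3\big),\\
\eta'&=\eta-\eta^2\bar\kappa(S)+O\big(\eta^2(|\zeta|+\eta)\big),
\end{aligned}\tag{11}
$$
with smooth $\nu$ and smooth remainders.

We find $\operatorname{Re}\nu(S_0)$ by computing $\log\det D\mathcal P$ at $(S_0,0,\eta)$ in two ways. By (11), it equals
$$\eta\big(\operatorname{tr}\mathcal D'+2\operatorname{Re}\nu-2\bar\kappa\big)+O(\eta^2).$$
By Liouville's formula, it equals $\int\operatorname{div}\mathcal X\,d\tau$ plus the logarithm of the ratio of the flux densities at the two ends. The ends are $O(\eta^2)$ apart, since $\mathcal D(S_0)=0$. Also $\operatorname{div}F_0=0$. So it also equals
$$\eta\Big(\oint\operatorname{div}F_1\,d\tau-2\bar\kappa\Big)+O(\eta^2).$$

The first part of (5) has zero divergence. On our orbits, $u\cdot\nabla_u\kappa_1$ and $w\cdot\nabla_w\kappa_2$ are $O(\varepsilon^4)$. Hence
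$$
\operatorname{div}F_1=-2\kappa_1-2\rho^2\kappa_2+(\kappa_1-3\rho^2\kappa_2)+O(\varepsilon^4),
$$
whose integral is $(-6+o(1))\bar\kappa$. Together with (10), this gives
$$
\operatorname{Re}\nu(S_0)=\big(-\tfrac{101}{49}+o(1)\big)\bar\kappa(S_0)<-\bar\kappa(S_0).\tag{12}
$$
From now on, $\varepsilon$ is fixed and sufficiently small.

**Step 4: Trap the discrete iterates.**

One revolution takes $O(1/\eta)$ iterations. In $(Z,\log\eta)$, the time-one flow of $\eta\mathcal X$ has Lipschitz constant $1+O(\eta)$. By Proposition 3.1, the iterates stay within $O(\eta^3)$ of a flow line during a revolution. At each passage, project the iterate nearest to the section onto it along $\mathcal X$. The projected points satisfy (11) up to an additional error $O(\eta^3)$.

Fix any $L\ge1$ and consider the region
$$
\|S-S_0\|\le\delta,\qquad |\zeta|\le L\eta,\qquad 0<\eta\le\eta_0.\tag{13}
$$
Choose a norm adapted to the stable matrix $\mathcal D'(S_0)$, then a small $\delta$, and then a small $\eta_0$. By (10)–(12), there is $c>0$ such that in this region
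$$
\|S'-S_0\|\le(1-c\eta)\|S-S_0\|+O(\eta^2),\qquad
\frac{|\zeta'|}{\eta'}\le(1-c\eta)\frac{|\zeta|}{\eta}+O(\eta^2),
$$
and $1/\eta'=1/\eta+\bar\kappa(S)+O(\eta)$. The region is therefore invariant.

At revolution $l$ we have $\eta\asymp1/l$, so $S\to S_0$ and $\zeta\to0$. The iterates approach $\mathcal O_{S_0}$. Throughout, $H$ stays bounded away from zero, and hence so does the gap.

More precisely, $a\sim\bar\kappa(S_0)l$. Revolution $l$ takes $\sim\Pi a$ iterations, where $\Pi$ is the period of $\mathcal O_{S_0}$. Thus $a_t\sim c_0\sqrt t$ for some $c_0>0$, and $b_t\asymp a_t$. The upper bound $O(T^{-1/2})$ follows from (4).

For the lower bound, the second coordinate of $u_t$ eventually lies in $[0.94\varepsilon,1.06\varepsilon]$, since $C=1/20$. With (4), this settles uniform weights. For linear weights,
$$\sum_{t=1}^Tt(U_{t+1}-U_t)=TU_{T+1}-\sum_{t=1}^TU_t .$$
Its second coordinate is at least $\varepsilon c_0T^{3/2}\big(0.94-\frac23\cdot1.06-o(1)\big)$, which gives the same lower bound.

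**Step 5: Reach the trap from the standard start.**

Let $(u^\circ,0,\rho_0)$ be the point of $\mathcal O_{S_0}$ on the section. Let $R^\circ$ have coordinate $u^\circ$ and large norm $a$, so that $x^\circ\cdot R^\circ=a\gamma(u^\circ)/\sqrt3$. Apply Lemma A.1 with
$$c=\frac a{\sqrt3}\big(\rho_0^{-1}-\gamma(u^\circ)\big).$$
Its hypothesis holds because $c=O(\varepsilon^2)a$, while $\min_iR_i^\circ=(3^{-1/2}-O(\varepsilon))a$.

After one iteration, $u=u^\circ$, $w=O(\eta)$ and $\rho=\rho_0+O(\eta)$, with constants independent of $a$. Choose $L$ large and then $a$ large. The projected state is then in the interior of (13). The initial uniform profile also has positive gap, since it uses a dominated action.

It remains to prove openness. A nearby $4\times4$ matrix has a regular $3\times3$ block with nearby $(B,p_*,q_*)$. The family $\mathcal O_S$ and the zero $S_0$ persist by the implicit function theorem. Condition (8), the stability of $\mathcal D'(S_0)$ and the inequality in (12) persist as well. The coordinates in (11) vary smoothly with the game, and the error constants are locally uniform. By Lemma A.1, the state after one iteration still projects into the trap. ∎

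## C Convergence exponents (Theorem 4.2)

### C.1 The equations for the mode energies

Put $M_1=I+p_*p_*^\top$ and $M_2=I+q_*q_*^\top$, and take a singular value decomposition $M_1^{1/2}BM_2^{1/2}=O_1\Omega O_2^\top$. The outer factors in (2) have Gram matrices $M_1$ and $M_2$. Hence $\Omega=\operatorname{diag}(\omega_j)/\sqrt N$. Only ratios of the $\omega_j$ matter, so we absorb $\sqrt N$ into them. The same factorization, together with $|x_*|^2=\gamma_1^2/N$ and $|y_*|^2=\gamma_2^2/N$, gives
$$\beta_j=\beta_j^{(1)}+\beta_j^{(2)},\qquad \beta_j^{(1)}=(O_1^\top p_*)_j^2,\qquad \beta_j^{(2)}=(O_2^\top q_*)_j^2 .$$

In this appendix we use the coordinates
$$
h=\sqrt{\frac{\gamma_1\gamma_2}{ab}},\quad s=\Big(\frac{a\gamma_2}{b\gamma_1}\Big)^{1/4},\quad
X=s\gamma_1O_1^\top M_1^{1/2}(u-u_*),\quad Y=\frac{\gamma_2}sO_2^\top M_2^{1/2}(w-w_*).
$$
Write $r=|(X,Y)|$ and
$$
e_j=\tfrac12(X_j^2+Y_j^2),\quad P_j=\omega_j^2e_j,\quad P=\sum_jP_j,\quad c_1=\frac1{2\gamma_1^2s^2},\quad c_2=\frac{s^2}{2\gamma_2^2}.
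$$
Define $\mu_{jk}^{(i)}$ like $\mu_{jk}$, with $\beta_j^{(i)}$ in place of $\beta_j$, and set
$$
\Lambda_{jk}^{(i)}=-2\mu_{jk}^{(i)}\quad(j\ne k),\qquad \Lambda_{kk}^{(i)}=\tfrac14-\beta_k^{(i)}+\sum_{j\ne k}\mu_{jk}^{(i)} .
$$
We write $\Delta$ for the change over one iteration.

**Lemma C.1.** *Suppose the $\omega_j$ are rationally independent. Fix $M$ and put $\iota=r+h+r^M/h$. For small $r,h$, and $s$ in a compact subset of $(0,\infty)$, there are functions*
$$J_j=e_j+O(r^3+hr^2),\qquad \tilde a=a\big(1+O(hr^2)\big),\qquad \tilde b=b\big(1+O(hr^2)\big)$$
*such that*
$$
\Delta\log\tilde a=h^2\big[c_1P+O(\iota r^2)\big],\qquad \Delta\log\tilde b=h^2\big[c_2P+O(\iota r^2)\big],
$$
$$
\Delta J_j=h^2\Big[e_j\sum_{i=1}^2\sum_kc_i\big(\Lambda_{jk}^{(i)}-1\big)P_k+O(\iota r^4)\Big].
$$

*Proof.* **Step 1: Freeze the regret norms.**

Taylor expansion of $K=h(a\phi+b\psi)$ gives
$$
K=\tfrac12|X|^2(1+\ell\cdot X)+\tfrac12|Y|^2(1+\ell'\cdot Y)+O(r^4),
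$$
where $\ell=O_1^\top u_*/s$ and $\ell'=sO_2^\top w_*$. As a function of $(X,Y)$, $K$ depends on $s$ but not on $h$. With $a,b$ frozen, (3) becomes the symplectic map
$$\mathcal T:\qquad X'=X+h\Omega\nabla_YK(Y),\qquad Y'=Y-h\Omega\nabla_XK(X').$$
A linear symplectic change $I+O(h)$ turns its linear part into rotations by the angles $\theta_j=2\arcsin(h\omega_j/2)$.

We use Birkhoff's normal form theorem (Arnold et al., 2006). Suppose the rotation angles at an elliptic fixed point of a smooth symplectic map satisfy $\mathbf k\cdot\theta\notin2\pi\mathbb Z$ for all integer vectors with $0<\|\mathbf k\|_1\le D$. Then, in suitable symplectic coordinates, the map preserves each quadratic action up to $O(r^D)$. The coordinates are built degree by degree, dividing the terms to be removed by $e^{i\mathbf k\cdot\theta}-1$.

Here each divisor is $h$ times a smooth nonvanishing function. Each term to be removed is divisible by $h$, since the map is the identity at $h=0$. The construction is therefore smooth up to $h=0$. It yields smooth functions
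$$
I_j=e_j+C_j+O(r^4+hr^2),\qquad I_j\circ\mathcal T-I_j=O(hr^{M+4}),
$$
where $C_j$ is cubic and independent of $h$. The remainder has the factor $h$ because it vanishes identically at $h=0$.

At $h=0$, the operator $\chi\mapsto(\chi\circ\mathcal T-\chi)/h$ equals $L_0+L_1+\cdots$, where $L_l$ raises degrees by $l$. Explicitly,
$$
L_0=\sum_j\omega_j(Y_j\partial_{X_j}-X_j\partial_{Y_j}),\qquad
L_1=-\sum_j\omega_j\big(\tfrac12|X|^2\ell_j+(\ell\cdot X)X_j\big)\partial_{Y_j}+(\text{terms in }\ell').
$$
Let $\langle\cdot\rangle$ denote the mean over independent rotations of the planes $(X_j,Y_j)$. By nonresonance, $L_0$ is invertible on cubics. On quadratics and quartics, its range consists of the polynomials of mean zero. In particular, $C_j$ is the unique cubic with $L_0C_j=-L_1e_j$.

**Step 2: Restore the growth of the norms.**

Put $\Gamma=s^2\gamma_1^2$, so that $\Gamma\ell_j^2=\beta_j^{(1)}$. At fixed $U,W,b$,
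$$
\frac{\partial X}{\partial\log a}=-\Gamma\ell-\tfrac34X,\qquad \frac{\partial Y}{\partial\log a}=-\tfrac14Y .
$$
We have $2\kappa_1=f^\top\nabla^2\phi\,f/\gamma(u)$ and $\gamma_1/\gamma(u)=1-\ell\cdot X+O(r^2)$. With $V=\Omega\nabla_YK$, these give
$$
\Delta\log a=h^2c_1\big[|V|^2+2(X\cdot V)(\ell\cdot V)+O(r^4)\big].\tag{14}
$$
The formulas for $b$ are symmetric, and are evaluated after the row update.

In $(X,Y,\log s,\log h)$, a full iteration thus differs from $\mathcal T$ by $h^2$ times a smooth function of size $O(r^2)$. Consequently
$$\Delta I_j=h^2G_j+O(hr^{M+4}),$$
where $G_j$ is smooth and $O(r^3)$. At $h=0$, $G_j$ is a sum of one contribution from each player. With $d_j=\frac12(Y_j^2-X_j^2)$, the row player's contribution is
$$
c_1\big[|V|^2+2(X\cdot V)(\ell\cdot V)\big]\big[-\Gamma\ell_jX_j-\Gamma\,\ell\cdot\nabla_XC_j-e_j+\tfrac12d_j\big]+O(r^5).\tag{15}
$$

Choose a cubic $\chi^{(3)}$, smooth in $h$ and $s$, such that $(\chi^{(3)}\circ\mathcal T-\chi^{(3)})/h$ has exactly the cubic part of $G_j$. This is possible for small $h$ because $L_0$ is invertible on cubics. Choose a quartic $\chi^{(4)}$ that removes the mean-zero part of the remaining quartic at $h=0$. Set $J_j=I_j-h(\chi^{(3)}+\chi^{(4)})$. Growth of the norms changes the correction by $O(h^3r^4)$, so
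$$
\Delta J_j=h^2\Big[\big\langle G_j^{(4)}-L_1\chi^{(3)}\big\rangle_{h=0}+O(\iota r^4)\Big],\tag{16}
$$
where $G_j^{(4)}$ is the quartic part of $G_j$.

Similarly, subtracting $h$ times a quadratic from $\log a$ replaces the leading term $|\Omega Y|^2$ in (14) by its mean $P$. This defines $\tilde a$, and $\tilde b$ is defined in the same way.

**Step 3: Evaluate the mean.**

Consider the row player's contribution to (16). The terms containing $\ell'$ enter through $V$, $C_j$ or $L_1$. Since $L_0$ reverses parity in $Y$, all of them are odd in $Y$ and have mean zero. We may therefore set $\ell'=0$.

Put $\lambda_{jk}=\omega_j^2/(4\omega_k^2-\omega_j^2)$ and
$$
\begin{aligned}
S_{jk}&=\tfrac12X_j(e_k+\lambda_{jk}d_k)-\lambda_{jk}\frac{\omega_k}{\omega_j}X_kY_kY_j,\\
\chi_j&=\sum_k\frac{\omega_k^2}{\omega_j}\Big[(\lambda_{jk}d_k-e_k)Y_j+2\lambda_{jk}\frac{\omega_k}{\omega_j}X_kY_kX_j\Big].
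\end{aligned}
$$
The identities $L_0d_k=-2\omega_kX_kY_k$ and $L_0(X_kY_k)=2\omega_kd_k$ show that
$$L_0S_{jk}=\tfrac12\omega_jX_k^2Y_j,\qquad L_0\chi_j=|\Omega Y|^2X_j .$$
Hence the row player's part of $\chi^{(3)}$ at $h=0$ is $-c_1\Gamma\ell_j\chi_j$, and
$$C_j=\tfrac12X_j^2(\ell\cdot X)+\sum_{k\ne j}(\ell_jS_{jk}-\ell_kS_{kj}).$$

To take means, use $X_k^2=e_k-d_k$, $Y_k^2=e_k+d_k$, $\langle d_k\rangle=0$ and $\langle d_k^2\rangle=e_k^2/2$. Monomials that are odd in any variable have mean zero. By (15), the row player's contribution to the mean in (16) is
$$c_1\big[-Pe_j+\tfrac14P_je_j-\Gamma(T_1+T_2+T_3)\big],$$
where, with $e=\sum_ke_k$,
$$
\begin{aligned}
T_1&=2\ell_j\big\langle X_j(X\cdot\Omega Y)(\ell\cdot\Omega Y)\big\rangle=\ell_j^2P_je_j,\\
T_2&=\big\langle|\Omega Y|^2\,\ell\cdot\nabla_XC_j\big\rangle\\
&=\big(\ell_j^2+\tfrac12|\ell|^2\big)e_j\big(P-\tfrac12P_j\big)+\tfrac12\sum_{k\ne j}\Big[\ell_j^2e_k\big(P+\tfrac12\lambda_{jk}P_k\big)-\ell_k^2e_j\big(P+\tfrac12\lambda_{kj}P_j\big)\Big],\\
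T_3&=-\ell_j\langle L_1\chi_j\rangle\\
&=-\ell_j^2P_j\big(\tfrac12e+\tfrac14e_j\big)+\ell_j^2\sum_{k\ne j}P_k\Big[-\tfrac12e-e_j-\tfrac14\lambda_{jk}e_k+\tfrac12(1+\lambda_{jk})e_j\Big].
\end{aligned}
$$
The first term of $T_3$ comes from the summand $k=j$ of $\chi_j$, which equals $-\omega_jY_j^3/3$. In the last bracket, the first three terms come from $\partial_{Y_j}$ and the fourth from $\partial_{Y_k}$.

When we add, all terms without a factor $e_j$ cancel:
$$
T_1+T_2+T_3=e_j\Big[\sum_{k\ne j}\tfrac12\ell_j^2(1+\lambda_{jk})P_k+P_j\Big(\ell_j^2-\sum_{k\ne j}\tfrac14\ell_k^2(1+\lambda_{kj})\Big)\Big].
$$
Since $\mu_{jk}^{(1)}=\frac14\Gamma\ell_j^2(1+\lambda_{jk})$, the row player contributes $c_1e_j\sum_k(\Lambda_{jk}^{(1)}-1)P_k$.

Exchanging the players reverses the signs of $L_0$, $L_1$ and $\chi^{(3)}$, which leaves (16) unchanged. This gives the column player's term. ∎

### C.2 Convergence along a dominant mode

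Write $\Lambda=\Lambda_k$ and $\sigma=1-\Lambda/2>0$, and fix $M>2/\sigma$. At $s_*=\sqrt{\gamma_2/\gamma_1}$, both $c_1$ and $c_2$ equal $c_*=1/(2\gamma_1\gamma_2)$. Define $\tilde h,\tilde s$ from $\tilde a,\tilde b$, and put
$$
z_0=\log(\tilde s/s_*),\qquad z_j=J_j/J_k\quad(j\ne k),\qquad \tau=c_*\omega_k^2\tilde h^2J_k .
$$
Within the neighborhood of Lemma C.1, consider the region
$$
\|z\|_\infty\le\delta,\qquad 0<J_k\le\tilde h^\sigma,\qquad \tilde h\le h_0.\tag{17}
$$
There $r^2\asymp J_k$, so $\iota\to0$ uniformly as $\tilde h\to0$. With $\epsilon=\|z\|_\infty+\iota$, Lemma C.1 gives
$$
\begin{aligned}
\Delta\log\tilde h&=-\tau\big(1+O(\epsilon)\big), & \Delta z_0&=\tau\big[(-1+O(\epsilon))z_0+O(\iota)\big],\\
\Delta\log J_k&=\tau\big(\Lambda-2+O(\epsilon)\big), & \Delta z_j&=\tau\big[(-2\mu_{jk}-\Lambda+O(\epsilon))z_j+O(\iota)\big].
\end{aligned}
$$
Choose $\delta$ small and then $h_0$ small. By hypothesis, each coordinate of $z$ contracts, up to the error $O(\iota\tau)$. Both $\tilde h$ and $J_k\tilde h^{-\sigma}$ decrease. Hence (17) is invariant.

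We have $\sum_t\tau_t=\infty$. Otherwise $\tilde h$ and $J_k$ would have positive limits, and so would $\tau_t$. It follows in turn that $\tilde h\to0$, $\iota\to0$ and $z\to0$.

Now $\Delta\log\tau=\tau(\Lambda-4+o(1))$, so $\Delta(1/\tau)\to4-\Lambda$ and
$$\tau_t\sim\frac1{(4-\Lambda)t}=\frac{1-\alpha}t .$$
Thus $r_t^2\asymp J_k=t^{1-2\alpha+o(1)}$, which is the claimed rate for the current strategy.

Moreover, $\Delta\log\tilde a$ and $\Delta\log\tilde b$ are both asymptotic to $(1-\alpha)/t$. So $a_t$ and $b_t$ vary regularly with index $1-\alpha$, and $\sum_{t\le T}a_t\sim Ta_T/(2-\alpha)$. Since $U_t=a_t(u_*+o(1))$,
$$
\sum_{t\le T}(U_{t+1}-U_t)=a_T\big(u_*+o(1)\big),\qquad
\sum_{t\le T}t(U_{t+1}-U_t)=Ta_T\Big(\frac{1-\alpha}{2-\alpha}\,u_*+o(1)\Big).
$$
The same holds for $W$, and $(u_*,w_*)\ne0$. By (4), the gap of the average is of order $a_T/T=T^{-\alpha+o(1)}$. The interior of (17) is the required open set. ∎

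## D Proof of Corollary 4.3

Theorem 4.1 covers $\alpha=1/2$. For $\alpha>1/2$, put $\Lambda=4-1/(1-\alpha)<2$. We construct a regular game with $q_*=0$ and $\Lambda_1=\Lambda$.

**The case $\alpha\le5/7$.** Here $\Lambda\ge1/2$. Take $N=3$, $p_*=(\varepsilon,\varepsilon)$ with $\varepsilon$ small, and
$$
B=M_1^{-1/2}\operatorname{diag}(1,\omega),\qquad \omega^2=4-\frac{\varepsilon^2}{\Lambda-\frac12+\varepsilon^2}.
$$
Then $\beta_1=\beta_2=\varepsilon^2$ and $\mu_{21}=\Lambda-\frac12+\varepsilon^2>0$, so $\Lambda_1=\Lambda>-2\mu_{21}$. If $\Lambda=1/2$, then $\omega=\sqrt3$. Otherwise $\omega$ is strictly monotone in $\varepsilon$, and we choose $\varepsilon$ so that $\omega$ is irrational.

**The case $\alpha>5/7$.** Take $n=1$, $B=1$ and $p_*=\sqrt{1/2-\Lambda}$. Let $N>1+p_*^2$, and let $E$ be the unit vector along $(N-1,-1,\dots,-1)$. Then $x_*$ is positive and $\Lambda_1=\frac12-p_*^2=\Lambda$.

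**The standard start.** In both cases, apply Lemma A.1 with $c=0$ and a vector $R^\circ$ of large norm $a$. Choose its coordinate $u^\circ$ so that $X$ points along the first axis and $|X|^2\sim h^\sigma$.

After one iteration, $b=a\gamma(u^\circ)+O(1)$ and $W=g(u^\circ)$. As $a\to\infty$, we therefore have $s\to s_*$ and $|Y|=O(h|X|)$. Hence $z\to0$ and $J_1\sim\frac12h^\sigma$. For large $a$ the state lies in (17), and Section C.2 gives both rates. ∎
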